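# The Capacity of Partial Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma showed that inductive inference machines gain power from a partial explanation, that is, a program computing the target function on a set of lower density at least $d$. The classes witnessing their density hierarchy are very thin. We determine how large such classes can be, for $\{0,1\}$-valued functions. A class is measured by the min-entropy rate of a computable measure whose recursive paths all belong to it.

For $0<d\le1$, one machine can identify a class of rate $s$ exactly when $s<H(d/2)$, where $H$ is the binary entropy function. For a team of $k$ machines the condition is $s<(k-1+2H(d/2))/(k+1)$. Allowing finitely many anomalies changes neither bound. Behaviorally correct inference attains exactly the rates below $1$, and explanations of uniform density attain rate $1$.

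For identification of languages from text, with positive and negative explanations, the supremum of the attainable rates depends only on the larger of the two densities. If that density is $d\ge1/2$, the supremum is $H(d/(1+d))$.

# 1 Introduction

Suppose a scientist studies a phenomenon through experiments with yes-or-no outcomes. She has inherited a theory which is never wrong, but which makes a prediction for only one experiment in ten. With this theory and her own observations, she hopes to settle on a theory that predicts every outcome. How much variety can there be among the phenomena on which she is sure to succeed?

Jain and Sharma [JS91] formalized this situation within Gold's model [Gol67]. Their criterion $\mathbf{Ap}^d\mathbf{Ex}$ gives the learner a program for a subfunction of the target whose domain has density at least $d$. They proved that every increase in $d$ increases learning power. Their witnesses repeat each unknown value over enormous blocks, so the $\{0,1\}$-valued members have only polynomially many initial segments of length $n$. Such phenomena carry, in the limit, zero bits of information per experiment.

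We ask how far this figure can be raised, and call its supremum the *capacity* of the criterion. The natural guess is $d$, since the explanation may supply only $dn$ of the first $n$ outcomes. This is indeed a barrier when the information sits at fixed positions (Proposition 1). In general the guess is too low. The capacity is $H(d/2)$, and for a team of $k$ machines it is

$$c_k(d)=\frac{k-1+2H(d/2)}{k+1}.$$

Our scientist can therefore cope with $0.286$ bits per experiment, but not with $0.287$. Two scientists can cope with $0.524$ bits.

Theorem 1 constructs classes of all rates below $c_k(d)$. These classes also witness the density hierarchy of [JS91]. Theorem 2, the main result, shows that *every* class of rate at least $c_k(d)$ defeats *every* team of $k$ machines, however the machines use the data and the text of the explanation. Section 3.3 treats behaviorally correct inference and uniform density. Section 4 shows that in language learning, a negative explanation adds no capacity to a positive one of the same density, and conversely.

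We now note the closest earlier work. Case, Kaufmann, Kinber and Kummer [CKKS97] studied learners that are given a tree of bounded width, variation or rank containing the target. They determined the best success probabilities on the class of all recursive functions. Lemma 1 is a standard argument of that kind, and diagonalization along $k+1$ branches follows the tradition of that paper and of Smith [Smi82]. Our additional task is to keep the branches inside an arbitrary given class while they agree as often as its entropy allows.

Fortnow et al. [FFG+98] studied the measure and category of classes learnable without explanations. For block codes decoded from erasures, with lists of bounded size, the rate cannot exceed $d$ asymptotically (see [Gur03]). Greenberg, Miller, Shen and Westrick [GMSW18] related the effective dimension of individual sequences to the density of their disagreements, using Harper's theorem [Har66] and convexity. Opposite Hamming balls, which are Harper's extremal sets, appear in our Theorem 1, and the block argument in Theorem 3 resembles one in [GMSW18]. Theorem 2 uses bit-by-bit coupling, as in Marton [Mar86], made deterministic by greedy vector balancing (see [AS16]). We know of no earlier determination of the capacity of any criterion in [JS91].

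# 2 Notation

Recursion-theoretic notation follows [Rog67]. We fix an acceptable programming system $\varphi$, with $W_p=\mathrm{domain}(\varphi_p)$, and a recursive pairing bijection with $\langle x,y\rangle\ge x$. Two partial functions are related by $=^a$ if they differ on at most $a$ arguments, and by $=^*$ if they differ on finitely many. The same notation applies to sets.

Strings are binary, $\lambda$ is the empty string, and $f{\restriction}n$ is the string $f(0)\cdots f(n-1)$. Logarithms have base $2$, and $H(x)=-x\log x-(1-x)\log(1-x)$. The function $c_k$ is continuous, concave and strictly increasing on $[0,1]$.

The *density* and *uniform density* of $A\subseteq\mathbb N$ are

$$\mathbf d(A)=\liminf_n\frac{|A\cap[0,n)|}{n},\qquad \mathbf{ud}(A)=\lim_n\ \inf_x\frac{|A\cap[x,x+n)|}{n}.$$

Proofs of theorems end with ■, and other proofs with □.

# 3 Function Inference

## 3.1 Inference Criteria and Rates

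A machine $\mathbf M$ maps a program $p$ and an initial segment $\sigma$ to a conjecture $\mathbf M(p,\sigma)$. As usual, machines may be assumed total.

**Definition 1** [Gol67, CS83] Given $p$, the machine $\mathbf M$ $\mathbf{Ex}^a$-*identifies* $f$ if $\mathbf M(p,f{\restriction}n)$ converges to an $e$ with $\varphi_e=^af$. It $\mathbf{Bc}^a$-*identifies* $f$ if $\varphi_{\mathbf M(p,f{\restriction}n)}=^af$ for almost all $n$. The superscript $0$ is omitted.

**Definition 2** [JS91, Smi82] Let $\mathbf I$ be $\mathbf{Ex}^a$ or $\mathbf{Bc}^a$. Call $p$ a *$d$-explanation* of $f$ if $\varphi_p\subseteq f$ and $\mathbf d(W_p)\ge d$.

(a) $\mathcal C\in\mathbf{Ap}^d\mathbf I$ if some machine $\mathbf I$-identifies each $f\in\mathcal C$, given any $d$-explanation of $f$.

(b) $\mathbf{UAp}^d\mathbf I$ is defined in the same way with $\mathbf{ud}$ in place of $\mathbf d$.

(c) $\mathcal C\in\mathbf{Team}_k\mathbf{Ap}^d\mathbf I$ if there are $k$ machines such that, for each $f\in\mathcal C$ and each $d$-explanation $p$ of $f$, at least one of them $\mathbf I$-identifies $f$ given $p$.

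We measure size as follows.

**Definition 3** A *source* is a recursive map $\mu$ from strings to nonnegative rationals with $\mu(\lambda)=1$ and $\mu(\sigma)=\mu(\sigma0)+\mu(\sigma1)$.

(a) A string $\sigma$ is *possible* if $\mu(\sigma)>0$. In that case put $\pi(\sigma)=\mu(\sigma1)/\mu(\sigma)$.

(b) A *path* is an infinite sequence whose initial segments are all possible. The set of paths is $[\mu]$, and the set of recursive paths is $\mathcal C_\mu$.

(c) The *rate* of $\mu$ is
$$\mathrm{rate}(\mu)=\liminf_n\ \frac1n\min_{|\sigma|=n}\bigl(-\log\mu(\sigma)\bigr).$$

(d) A criterion *attains* $s$ if it contains $\mathcal C_\mu$ for some source of rate at least $s$. Its *capacity* is the supremum of the numbers it attains.

Intuitively, a source of rate $s$ has made at least $sn-o(n)$ bits of free choices by time $n$, along every path. A negative result for $\mathcal C_\mu$ applies to all larger classes. Corollary 2 connects rate with Hausdorff dimension.

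We need two standard facts. For a fixed source, let $P_p=\{g\in[\mu]:\varphi_p\subseteq g\}$.

**Lemma 1** *The following can be obtained effectively from $\mu$ and $k$.*

*(a) A recursive function $\mathrm{prog}$ such that, if $\sigma$ has exactly one extension in $P_p$, then $\mathrm{prog}(p,\sigma)$ computes that extension.*

*(b) A machine which, given $p$, $\mathbf{Bc}$-identifies each $f\in P_p$ whenever $P_p$ is finite.*

*(c) A team of $k$ machines which, given $p$, $\mathbf{Ex}$-identifies each $f\in P_p$ whenever $|P_p|\le k$.*

**Proof of Lemma 1:** Call a string *dead* if it has no extension in $P_p$. By König's lemma the dead strings are r.e., uniformly in $p$. On input $x$, the program $\mathrm{prog}(p,\sigma)$ waits until all but one of the extensions of $\sigma$ of length $\max(|\sigma|,x+1)$ are seen to be dead. It outputs bit $x$ of the remaining one. This proves (a). For (b), conjecture $\mathrm{prog}(p,f{\restriction}n)$ at time $n$.

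For (c), machine $j\in[1,k]$ searches in the limit for the first set, in a fixed enumeration, of $j$ distinct strings of a common length $l$, none of them dead. It conjectures $\mathrm{prog}(p,f{\restriction}l)$. If $j=|P_p|$, the search converges and $f{\restriction}l$ has only one extension in $P_p$. □

The second fact is the reduction used throughout [JS91].

**Lemma 2** *Let $g\mapsto f_g$ be a recursive operator defined on all $\{0,1\}$-valued functions. Suppose that $f_g(x_i)=g(i)$ for a fixed recursive sequence $x_0<x_1<\cdots$. Then for no $p$ and no $a\in\mathbb N$ does a machine, given $p$, $\mathbf{Bc}^a$-identify $f_g$ for all recursive $g$.*

**Proof of Lemma 2:** Evaluating the conjectures at the points $x_i$ would $\mathbf{Bc}^a$-identify all $\{0,1\}$-valued recursive functions. This is impossible by [CS83], or by Theorem 3 below applied to the fair coin. □

## 3.2 Capacity for Function Inference

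Call a source *systematic* if there is a recursive set $F$ such that $\pi(\sigma)=1/2$ when $|\sigma|\in F$, and $\pi(\sigma)\in\{0,1\}$ otherwise. Its rate is $\mathbf d(F)$. Repetition over fixed blocks produces sources of this kind.

**Proposition 1** *If $\mu$ is systematic and $\mathrm{rate}(\mu)\ge d>0$, then $\mathcal C_\mu\notin\mathbf{Ap}^d\mathbf{Bc}^a$ for all $a\in\mathbb N$.*

**Proof of Proposition 1:** Choose a recursive increasing sequence of points $x_i\in F$ with $x_i\ge2^i$. Let $f_g$ be the path which equals $g(i)$ at $x_i$ and $0$ on the rest of $F$. All the $f_g$ share one $d$-explanation, so Lemma 2 applies. □

Since $H(d/2)>d$ for $0<d<1$, the next theorem passes this barrier. For $k=1$ it strengthens Theorem 3 of [JS91], whose witness has rate zero.

**Theorem 1** *Let $k\ge1$, $0\le d'<d\le1$ and $s<c_k(d)$. There is a source $\mu$ of rate at least $s$ such that, for all $a\in\mathbb N$,*
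$$\mathcal C_\mu\in(\mathbf{Team}_k\mathbf{Ap}^d\mathbf{Ex}\cap\mathbf{Ap}^d\mathbf{Bc})-\mathbf{UAp}^{d'}\mathbf{Bc}^a.$$

**Proof of Theorem 1:** For integers $0<2w<m$ we define a source $\mu_{m,w}$. *Cell* $c$ is the interval $[cm,(c+1)m)$. For $t\ge1$, *phase* $t$ consists of the cells $c$ with $t!\le c<(t+1)!$.

Recursively assign to each phase a tuple $(\rho_0,\ldots,\rho_k)$ of distinct strings of equal length, using every such tuple infinitely often. Phase $t$ is *active* if this length is at most $m\cdot t!$.

The source fills each cell with a word chosen uniformly from the allowed words of length $m$. Suppose that cell $c$ lies in an active phase, and let $j=c\bmod(k+1)$.

1. If the string produced so far extends $\rho_j$, the allowed words are those with at most $w$ ones.
2. If it extends $\rho_{(j+1)\bmod(k+1)}$, they are those with at most $w$ zeros.

In every other case all words are allowed. Put $b=\frac1m\log\sum_{i\le w}\binom mi$.

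**Claim 1** $\mathrm{rate}(\mu_{m,w})\ge(k-1+2b)/(k+1)$.

**Proof of Claim 1:** Along any path, at most two of any $k+1$ consecutive cells of one phase are restricted. A restricted cell contributes $bm$ to $-\log\mu_{m,w}$, and any other cell contributes $m$. The first $n$ positions meet only $O(\log n)$ phases. □

**Claim 2** *Any $k+1$ distinct paths agree on a set of density at most $2w/m$.*

**Proof of Claim 2:** Their initial segments of some length are distinct, and this tuple is assigned to infinitely many active phases $t$. In each cell of such a phase, one of the paths has at most $w$ ones and another has at most $w$ zeros. Hence the paths all agree on at most $2w$ positions of the cell. At the end of the phase, the proportion of agreement is at most $2w/m+1/(t+1)$. □

**Claim 3** *If $d'\le(2w-2)/m$, then $\mathcal C_{\mu_{m,w}}\notin\mathbf{UAp}^{d'}\mathbf{Bc}^a$.*

**Proof of Claim 3:** Let $f_g$ fill cell $c$ with $1^{w-1}0^{w-1}\,g(c)\,y^{m-2w+1}$, where $y=1$ if restriction 2 applies and $y=0$ otherwise. This word is allowed. All the $f_g$ agree on the first $2w-2$ positions of every cell, so they share an explanation of uniform density $(2w-2)/m$. Apply Lemma 2. □

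Choose $\delta\in(d',d)$ with $c_k(\delta)>s$, and let $w=\lfloor\delta m/2\rfloor$. As $m\to\infty$, we have $b\to H(\delta/2)$ and $(2w-2)/m\to\delta$. For large $m$, Claims 1 and 3 therefore give the required rate and the negative assertion. By Claim 2, $|P_p|\le k$ for every $d$-explanation $p$. Lemma 1 gives the positive assertions. ■ Theorem 1.

No construction can do better.

**Theorem 2** *Let $k\ge1$ and $0<d\le1$. If $\mathrm{rate}(\mu)\ge c_k(d)$, then $\mathcal C_\mu\notin\mathbf{Team}_k\mathbf{Ap}^d\mathbf{Ex}^*$.*

The proof grows $k+1$ possible strings side by side, and the explanation records the positions where they all agree. Most steps serve to make agreement frequent. Rare special steps defeat the machines.

**Proof of Theorem 2:** Fix $k$ machines and a rational $\varepsilon\in(0,1/2)$ with $H(\varepsilon)<\mathrm{rate}(\mu)$. The construction and Claims 4–6 use only that the rate is positive.

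At the start of step $n$ we hold possible strings $\sigma_0,\ldots,\sigma_k$ of length $n$, not necessarily distinct. The step may begin with a *merge*, which overwrites $\sigma_r,\ldots,\sigma_k$ by one of these strings, for some $r$. It ends with a *move*, which appends a bit to each string. If all strings receive the same bit, that bit is $\eta(n)$. Otherwise $\eta(n)$ is undefined. By the recursion theorem, the construction may use a program $p$ for $\eta$.

Call $g$ *followed* if, for every $n$, the string $g{\restriction}n$ is held at the start of step $n$. A followed sequence is a path and extends $\eta$. The union of an infinite chain of held strings is followed.

*Moves.* For a possible string $\sigma$ of length $n$, let

$$D(\sigma)=-\log\mu(\sigma)-\sum_{i<n}H(\pi(\sigma{\restriction}i)),\qquad B(\sigma)=\sum_{i<n}\bigl(\sigma(i)-\pi(\sigma{\restriction}i)\bigr).$$

We also keep two counters, initially zero. A move made from $\sigma_0,\ldots,\sigma_k$ adds

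$$[\text{all receive }1]-\min_j\pi(\sigma_j)\ \text{ to }G_1,\qquad [\text{all receive }0]-\min_j(1-\pi(\sigma_j))\ \text{ to }G_0,$$

where the brackets denote indicators. Put

$$V=G_0^2+G_1^2+\sum_{j\le k}\bigl(D(\sigma_j)^2+B(\sigma_j)^2\bigr).$$

(The terms $B$ are needed only in Section 4.)

For $u\in[0,1)$, consider the move which appends $1$ to $\sigma_j$ exactly when $u<\pi(\sigma_j)$. It keeps the strings possible, and it keeps equal strings equal. If $u$ is uniformly distributed, each of the $2k+4$ quantities squared in $V$ has an increment of mean $0$ and variance below $3$. For $D$, the variance bound follows from $x\log^2x<1.2$ on $(0,1]$.

Hence one of these finitely many moves increases $V$ by less than $3(2k+4)$. The inequality is strict and concerns computable reals, so such a move can be found effectively. We call the move found the *balanced move*.

For $j<k$, a *separating move for $j$* is available when $\pi(\sigma_j)\in[\varepsilon,1-\varepsilon]$. In this move each $\sigma_i$ with $i\ne j$ receives its likelier bit, with ties resolved as $0$. The string $\sigma_j$ receives the bit opposite to the one given to $\sigma_k$.

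*Procedures.* The procedure $\mathrm{Proc}(r,S)$ has *depth* $r\in[0,k]$ and a set $S$ of $k-r$ machines. It repeats the following *round* until it is cancelled.

1. For $j=0,\ldots,r-1$ in turn, request a separating move for $j$ and wait until it is made.
2. If $r=k$, end the round. Otherwise select the next $\mathbf M\in S$ in cyclic order, record $\rho=\sigma_r$ and $e=\mathbf M(p,\rho)$, and call $\mathrm{Proc}(r+1,S-\{\mathbf M\})$. The round is now *pending*.

A pending round is *ready* at step $n$, with *witness* $j\in[r,k]$, if one of the following holds.

- (i) $\mathbf M(p,\tau)\ne e$ for some $\tau$ with $\rho\subseteq\tau\subseteq\sigma_j$.
- (ii) For some $x\in[|\rho|,n)$, the computation $\varphi_e(x)$ halts within $n$ steps with a value other than $\sigma_j(x)$.

We begin by calling the procedure at depth $0$ with all $k$ machines. Procedures advance between steps, so at each step there is exactly one outstanding request, made by the deepest procedure.

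*Steps.* A step is *special* if it contains a merge or a separating move. Step $n$ is *open* if $n\ge2$ and $n\ge m^2$ for every earlier special step $m$. At step $n$, carry out the first applicable instruction below.

- If the step is open and some pending round is ready, take the one of least depth $r$, with its least witness $j$. Cancel all deeper procedures, overwrite $\sigma_r,\ldots,\sigma_k$ by $\sigma_j$, make the balanced move, and end the round.
- If the step is open and the requested separating move is available, make it.
- Make the balanced move.

By induction, $\sigma_r=\cdots=\sigma_k$ from the beginning of a round of depth $r$ until its part 2 is reached. There are infinitely many open steps, whether or not there are infinitely many special ones.

**Claim 4** *Throughout the first $n$ steps, all values of $|G_0|$, $|G_1|$, $|D(\sigma_j)|$ and $|B(\sigma_j)|$ are $o(n)$.*

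**Proof of Claim 4:** A merge multiplies $V$ by at most $k+1$. A separating move changes each quantity by at most $1+\log(1/\varepsilon)$, so it takes $V$ to at most $2V+O(1)$. Thus a special step takes $V$ to at most $(k+1)V+O(1)$, and any other step takes it to at most $V+O(1)$. Only $O(\log\log n)$ of the first $n$ steps are special. Hence $V\le n(\log n)^{O(1)}$. □

**Claim 5** *There is a recursive followed $f$ which none of the machines $\mathbf{Ex}^*$-identifies given $p$.*

**Proof of Claim 5:** First, every request is eventually granted or cancelled. Suppose a request for $j$ stays outstanding forever. Then all late steps are open and not special. So $\sigma_j$ grows into a path $g$ with $H(\pi(g{\restriction}i))\le H(\varepsilon)$ for almost all $i$. By Claim 4, $-\log\mu(g{\restriction}n)\le H(\varepsilon)n+o(n)$, contrary to the choice of $\varepsilon$.

The call of depth $0$ is never cancelled. If a call that is never cancelled has a last round, then that round completes part 1 and stays pending forever. Its depth is therefore below $k$, and the call it makes is never cancelled. Consequently some call $\mathrm{Proc}(r,S)$ runs infinitely many rounds, while one round at each depth $j<r$ stays pending forever.

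The common values of $\sigma_r,\ldots,\sigma_k$ at the beginnings of the rounds of this call form a chain. Let $f$ be its union, which is recursive and followed. For $j<r$, the string $\sigma_j$ is no longer overwritten, and grows into a recursive followed $g_j$. Part 1 of each round at depth $r$ produces a new position where $g_j$ and $f$ differ.

Let $\mathbf M\in S$. Infinitely many rounds of the call select $\mathbf M$, and each ends with a witness string that is an initial segment of $f$. If $\mathbf M$ converges on $f$ to $e$, almost all these rounds record $e$ and end through (ii). Then $\varphi_e$ differs from $f$ at arbitrarily large arguments.

Each remaining machine $\mathbf M$ was selected by a permanently pending round of some depth $j<r$, with records $\rho$ and $e$. Both $g_j$ and $f$ extend $\rho$, and the round is never ready at an open step. By (i), $\mathbf M$ converges to $e$ on both. If $x\ge|\rho|$ and $g_j(x)\ne f(x)$, then $\varphi_e(x)$ diverges, since otherwise (ii) would eventually hold with witness $j$ or $k$. There are infinitely many such $x$. □

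It remains to show that $\eta$ has a large domain. A merge discards strings which have already caused disagreements. The next claim accounts for them by continuing them in the analysis only.

**Claim 6** *For each large $n$ there are possible strings $\tau_0,\ldots,\tau_k$ of length $n$ with the following properties.*

*(a) Every string held between the start of step $\lceil\sqrt n\rceil$ and the start of step $n$, inclusive, is an initial segment of some $\tau_j$.*

*(b) For every $j$, $\ \sum_{i<n}H(\pi(\tau_j{\restriction}i))\ge\mathrm{rate}(\mu)\,n-o(n)$.*

*(c) Below $n$, the function $\eta$ takes the value $1$ at least $\sum_{i<n}\min_j\pi(\tau_j{\restriction}i)-o(n)$ times, and the value $0$ at least $\sum_{i<n}\min_j(1-\pi(\tau_j{\restriction}i))-o(n)$ times.*

**Proof of Claim 6:** At most one step in $[\sqrt n,n)$ is special. If no merge occurs in this range, let $\tau_j$ be the value of $\sigma_j$ at the start of step $n$.

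Otherwise, let the merge overwrite $\sigma_r,\ldots,\sigma_k$ by $\sigma_l$. All moves in the range are then balanced, so these strings stay equal up to the start of step $n$. For $j<r$ and for $j=l$, define $\tau_j$ as before. For every other $j$, take the value of $\sigma_j$ just before the merge and extend it to length $n$ by likelier bits. In both cases (a) holds.

Appending a likelier bit does not increase $D$, because $-\log\max(x,1-x)\le H(x)$. Thus $D(\tau_j)\le o(n)$ by Claim 4, and (b) follows from the definition of rate.

For $\sqrt n\le i<n$, part (a) shows that each minimum subtracted from a counter at step $i$ is at least the corresponding minimum over the $\tau_j{\restriction}i$. The counters are $o(n)$, which gives (c). □

**Claim 7** $\mathbf d(\mathrm{domain}(\eta))\ge d$.

**Proof of Claim 7:** Take the strings of Claim 6, and put

$$\alpha_i=\min_j\pi(\tau_j{\restriction}i)+\min_j\bigl(1-\pi(\tau_j{\restriction}i)\bigr)\in[0,1].$$

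Choose two distinct indices at which $\pi(\tau_j{\restriction}i)$ is least and greatest, respectively. By symmetry and concavity of $H$, their entropies sum to at most $2H(\alpha_i/2)$. Each of the other $k-1$ entropies is at most $1$. Therefore

$$\frac1{k+1}\sum_{j\le k}H(\pi(\tau_j{\restriction}i))\le c_k(\alpha_i).$$

Average over $i<n$. Concavity of $c_k$ and Claim 6(b) give

$$c_k\Bigl(\frac1n\sum_{i<n}\alpha_i\Bigr)\ge\mathrm{rate}(\mu)-o(1)\ge c_k(d)-o(1).$$

Since $c_k$ is strictly increasing, $\sum_{i<n}\alpha_i\ge dn-o(n)$. Now apply Claim 6(c). □

Thus $p$ is a $d$-explanation of the function $f\in\mathcal C_\mu$ of Claim 5, and every machine fails on it. ■ Theorem 2.

**Corollary 1** *Let $k\ge1$, $0<d\le1$ and $a\in\mathbb N\cup\{*\}$. Then $\mathbf{Team}_k\mathbf{Ap}^d\mathbf{Ex}^a$ attains $s$ if and only if $s<c_k(d)$. In particular, $\mathbf{Ap}^d\mathbf{Ex}^a$ has capacity $H(d/2)$.*

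The same constant governs classical Hausdorff dimension, for the usual metric on $\{0,1\}^{\mathbb N}$. Call a set $P$ *$(k,d)$-identifiable under all oracles* if, for every oracle $Z$, its $Z$-recursive members form a class in $\mathbf{Team}_k\mathbf{Ap}^d\mathbf{Ex}$ relativized to $Z$. Here machines, explanations and conjectures may all consult $Z$.

**Corollary 2** *For $k\ge1$ and $0<d\le1$, the largest Hausdorff dimension of a closed set that is $(k,d)$-identifiable under all oracles is $c_k(d)$.*

**Proof of Corollary 2:** We use two classical facts [Mat95]. By Frostman's lemma, a closed set of dimension greater than $s$ carries a probability measure with $\nu(\sigma)=O(2^{-s|\sigma|})$. Conversely, a set carrying such a measure has dimension at least $s$.

Suppose $P$ has dimension greater than $c_k(d)$, and take such a measure for $s=c_k(d)$. Replace its conditional probabilities at level $n$ by rationals, increasing none by a factor of more than $1+2^{-n}$. The result is a source relative to some oracle. It has rate at least $c_k(d)$, and its paths lie in $P$. The proof of Theorem 2 relativizes, so $P$ is not identifiable under that oracle.

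For the converse, let $P$ consist of $0^\infty$ and all sequences $0^{\langle m,w\rangle}1g$ with $0<2w<dm$ and $g\in[\mu_{m,w}]$. This set is closed, and by Claim 1 its dimension is at least $c_k(d)$. The machines conjecture $0^\infty$ until a $1$ appears. They then read off $m$ and $w$ and apply Claim 2 and Lemma 1, both of which hold under every oracle. □

## 3.3 Capacity for Behaviorally Correct Inference and Uniform Density

Since $c_k(d)\to1$ as $k\to\infty$, Theorem 1 shows that $\mathbf{Ap}^d\mathbf{Bc}$ attains every rate below $1$, for every $d>0$. Rate $1$ is out of reach even for $d=1$.

**Theorem 3** *If $\mathrm{rate}(\mu)=1$, then $\mathcal C_\mu\notin\mathbf{Ap}^1\mathbf{Bc}^a$ for all $a\in\mathbb N$.*

**Proof of Theorem 3:** Write $N=2^t$. Call a string $\sigma$ of length $N$ *heavy* if $\mu(\sigma)\ge2^{-N-t}$. Heavy strings exist for every $t$. For heavy $\sigma$, let $S(\sigma)$ be the set of words $v$ of length $N$ such that $\sigma v$ is heavy.

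The extensions of $\sigma$ of length $2N$ that are not heavy have total measure at most $2^{-N-t-1}\le\mu(\sigma)/2$. Every string of length $2N$ has measure at most $2^{-2N+o(N)}$. Hence $|S(\sigma)|\ge2^{N-o(N)}$, uniformly in $\sigma$.

For $r\ge1$, let $Q(r,t)$ be the following decidable statement.

> For all heavy $\sigma,\tau_1,\ldots,\tau_l$ of length $N$ with $l\le r$, there are $v,v'\in S(\sigma)$ and $v_i\in S(\tau_i)$ such that $v$ and $v'$ differ in more than $2a$ positions, and all $l+2$ words agree outside a set of at most $N/r$ positions.

**Claim 8** *For each $r$, the statement $Q(r,t)$ holds for almost all $t$.*

**Proof of Claim 8:** Colour $\{0,1\}^N$ greedily with at most $(N+1)^{2a}$ colours, so that distinct words of one colour differ in more than $2a$ positions. Split the largest colour class of $S(\sigma)$ into sets $S'$ and $S''$, each of size $2^{N-o(N)}$.

For any set $S$ of this size, let $\Delta$ be the expected Hamming distance from a uniformly random word to $S$. The bounded differences inequality [McD89] bounds the probability that this distance is at most $\Delta-u$ by $e^{-2u^2/N}$. Taking $u=\Delta$ gives $2^{-o(N)}\le e^{-2\Delta^2/N}$, so $\Delta=o(N)$.

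Hence some word has total distance $o(N)$ from $S',S'',S(\tau_1),\ldots,S(\tau_l)$. Choose a nearest member of each set. □

For all $t$ from some $t_0$ on, there is thus a largest $r_t\in[1,t]$ with $Q(r_t,t)$, and $r_t\to\infty$.

Fix a machine $\mathbf M$. We build a partial function $\eta$, using a program $p$ for it. At stage $t\ge t_0$ we hold a heavy string $\sigma$ of length $N$ and a list of pairs $(\tau_i,e_i)$, where each $\tau_i$ is heavy and of length $N$. The list is initially empty. Stage $t$ runs as follows.

1. Keep only the $r_t$ oldest pairs, and let $e=\mathbf M(p,\sigma)$.
2. Choose words as in $Q(r_t,t)$. Wherever they all agree, define $\eta$ at the corresponding position of $[N,2N)$ to be their common bit. Replace each $\tau_i$ by $\tau_iv_i$, add the pair $(\sigma v',e)$, and then replace $\sigma$ by $\sigma v$.
3. Check whether some listed pair $(\tau,e')$ has more than $a$ arguments $x<2N$ on which $\varphi_{e'}$ halts within $t$ steps with a value other than $\tau(x)$. If so, replace $\sigma$ by the first such $\tau$ and empty the list.

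The domain of $\eta$ omits at most $N/r_t$ points of $[N,2N)$, so it has density $1$. Every held string agrees with $\eta$ wherever both are defined.

Suppose part 3 acts infinitely often. The strings it selects form a chain, whose union is some $f\in\mathcal C_\mu$ extending $\eta$. Each action exhibits a new initial segment of $f$ on which the conjecture has more than $a$ errors.

Suppose instead that part 3 acts finitely often. Then $\sigma$ grows into some $f\in\mathcal C_\mu$ extending $\eta$. Since $r_t\to\infty$, infinitely many pairs stay on the list forever. The string of such a pair differs from $f$ in at least $2a+1$ positions. Its program agrees with $f$ on at most $a$ of them, since otherwise part 3 would act again. These programs are conjectures on distinct initial segments of $f$, and each has more than $a$ errors. ■ Theorem 3.

Uniform density removes this last restriction. It suffices to take a repetition scheme like that in Theorem 2 of [JS91] and leave the gaps free.

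**Proposition 2** *There is a source $\mu$ of rate $1$ with $\mathcal C_\mu\in\mathbf{UAp}^d\mathbf{Ex}$ for all $d>0$.*

**Proof of Proposition 2:** Let $I_t=[2^t,2^t+t)$. On $I_{\langle x,y\rangle}$ the source repeats bit $x$, and elsewhere it tosses a fair coin. The rate is $1$. A set of positive uniform density meets almost every $I_t$. So $f(x)$ is computed by dovetailing the explanation on $\bigcup_yI_{\langle x,y\rangle}$ until it halts somewhere. □

**Corollary 3** *Let $0<d\le1$ and $a\in\mathbb N$.*

*(a) $\mathbf{Ap}^d\mathbf{Ex}^a$ attains $s$ $\iff s<H(d/2)$.*

*(b) $\mathbf{Ap}^d\mathbf{Bc}^a$ attains $s$ $\iff s<1$.*

*(c) $\mathbf{UAp}^d\mathbf{Ex}^a$ attains $s$ $\iff s\le1$.*

# 4 Language Learning

## 4.1 Language Learning Criteria

A *text* for $L$ is an infinite sequence listing exactly the members of $L$, with pauses $\#$ allowed. A machine $\mathbf{TxtEx}^a$-identifies $L$ if on every text for $L$ it converges to an $e$ with $W_e=^aL$. For infinite $L$, the *relative density* of a subset $A$ of $L$ is

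$$\liminf_n\frac{|A\cap[0,n)|}{|L\cap[0,n)|}.$$

Our arguments need relative density only in infinite sets.

**Definition 4** [JS91] A *positive $d$-explanation* of $L$ is an r.e. index for a subset of $L$ of relative density at least $d$. A *negative $d$-explanation* of $L$ is a positive $d$-explanation of its complement. The prefixes $\mathbf{Ap}^d$ and $\mathbf{ACp}^d$ indicate that the learner receives an arbitrary explanation of the first and of the second kind, respectively. Both prefixes may be present.

Write $L_f=f^{-1}(1)$ and $\mathcal L_\mu=\{L_f:f\in\mathcal C_\mu\}$. Attained rates and capacity are defined as before, with $\mathcal L_\mu$ in place of $\mathcal C_\mu$.

## 4.2 Capacity for Language Learning

**Definition 5** For $0<d\le1$, let

$$\gamma(d)=\sup\bigl\{\min(\mathbb EH(X),\mathbb EH(Y))\ :\ \mathbb E\min(X,Y)<d\,\mathbb EY\bigr\},$$

where $(X,Y)$ ranges over random pairs taking finitely many values in $[0,1]^2$.

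**Proposition 3** *For all $d\in(0,1]$, $\ \gamma(d)\ge\max\{1/2,\,H(d/(1+d))\}$. For $d\ge1/2$, $\ \gamma(d)=H(d/(1+d))$.*

**Proof of Proposition 3:** For the bound $1/2$, let $(X,Y)$ be $(0,\frac12)$ or $(\frac12,0)$ with equal probability. For the other bound, take the constant pair $(x,1-x)$ and let $x$ increase to $d/(1+d)$.

Now let $d\ge1/2$, and put $h=H(d/(1+d))$ and $\ell=\log(1/d)\ge0$. By taking expectations, it suffices to prove that for all $x,y\in[0,1]$,

$$H(x)+dH(y)-\ell\,(\min(x,y)-dy)\le(1+d)h.$$

We use the elementary inequalities $H(z)-\beta z\le\log(1+2^{-\beta})$, valid for all real $\beta$, and $H(z)\ge4z(1-z)$.

If $x\le y$, the left side is at most $\log(1+d)+d\log(1+1/d)=(1+d)h$.

If $y<x$, it is at most $1+d\log(1+d^{(1-d)/d})$. The exponent lies in $[0,1]$, so Bernoulli's inequality gives $d^{(1-d)/d}\le1-(1-d)^2/d$. Since $2\ln2<1+d$, the left side is at most

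$$1+d-\frac{(1-d)^2}{2\ln2}\ \le\ 1+d-\frac{(1-d)^2}{1+d}\ =\ \frac{4d}{1+d}\ \le\ (1+d)h.\qquad\square$$

**Theorem 4** *Let $0<d\le1$.*

*(a) Each of $\mathbf{Ap}^d\mathbf{TxtEx}$ and $\mathbf{ACp}^d\mathbf{TxtEx}$ attains every $s<\gamma(d)$.*

*(b) If $\mathrm{rate}(\mu)>\gamma(d)$, then $\mathcal L_\mu\notin\mathbf{Ap}^d\mathbf{ACp}^d\mathbf{TxtEx}^*$.*

Jain and Sharma showed that the two kinds of explanation together make more classes learnable than either kind alone. Theorem 4 shows that this gain does not raise the capacity.

**Proof of Theorem 4:** (a) Take $(X,Y)$ as in Definition 5, with both expected entropies above $s$. By continuity we may assume that its values $(x_l,y_l)$ and their probabilities $q_l$ are rational.

Choose $m$ so that all the numbers $q_lm$, $x_lq_lm$ and $y_lq_lm$ are integers. Divide a cell of length $m$ into pieces of lengths $q_lm$. An *$X$-word* has exactly $x_lq_lm$ ones in piece $l$, for every $l$, and *$Y$-words* are defined likewise. For large $m$ there are at least $2^{sm}$ words of each kind.

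Use the phases of Theorem 1, with ordered pairs $(\rho_0,\rho_1)$. Throughout an active phase, extensions of $\rho_0$ are allowed only $X$-words, and extensions of $\rho_1$ only $Y$-words. In all other cases every word is allowed. The resulting source $\mu$ has rate at least $s$.

Let $f\ne g$ be paths. In infinitely many phases, $f$ uses $Y$-words while $g$ uses $X$-words. In each cell of such a phase, $L_f$ has $m\,\mathbb EY>0$ elements, and at most $m\,\mathbb E\min(X,Y)$ of them lie in $L_g$. The cells preceding a phase are asymptotically negligible in number compared with it. So $L_f$ is infinite, and $L_f\cap L_g$ has relative density less than $d$ in $L_f$.

It follows that if $p$ is a positive $d$-explanation of $L_f$, then $f$ is the only path equal to $1$ throughout $W_p$. Lemma 1(a), with $\sigma=\lambda$, gives a program for $f$ and hence a grammar for $L_f$. For negative explanations, exchange $0$ and $1$.

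(b) Let $\mathbf M$ be a language learner. Given $p$, compute r.e. indices $p^+$ and $p^-$ for $\varphi_p^{-1}(1)$ and $\varphi_p^{-1}(0)$. Let $\mathbf M'(p,\sigma)$ be the conjecture of $\mathbf M$ on $p^+$, $p^-$ and the sequence whose $x$th term is $x$ if $\sigma(x)=1$ and $\#$ otherwise.

Run the construction of Theorem 2 against $\mathbf M'$, with $k=1$ and with condition (ii) omitted. Claims 4 and 6 are unaffected. The analysis in Claim 5 leaves two cases.

- There are infinitely many rounds at depth $0$. Then $\mathbf M'$ changes its mind infinitely often on a recursive followed $f$.
- A round at depth $0$ stays pending forever. Then $\mathbf M'$ converges to the same grammar on two recursive followed sequences that differ infinitely often.

In both cases there is a recursive followed $g$ such that $\mathbf M$, given $p^+$ and $p^-$, fails to $\mathbf{TxtEx}^*$-identify $L_g$. We check that these are $d$-explanations of $L_g$.

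By Claim 6(a), $g{\restriction}n$ is one of the two strings of that claim. Call it $\tau$, and call the other $\tau'$. For $i$ uniform in $[0,n)$, put $Y=\pi(\tau{\restriction}i)$ and $X=\pi(\tau'{\restriction}i)$. By Claim 6(b), for large $n$ both $\mathbb EH(X)$ and $\mathbb EH(Y)$ exceed $\gamma(d)$. Definition 5 then forces $\mathbb E\min(X,Y)\ge d\,\mathbb EY$.

Claim 6(c), and Claim 4 applied to $B(\tau)$, now give

$$|W_{p^+}\cap[0,n)|\ge dn\,\mathbb EY-o(n),\qquad |L_g\cap[0,n)|=n\,\mathbb EY+o(n).$$

Moreover $H(\mathbb EY)\ge\mathbb EH(Y)>1/2$, so $\mathbb EY$ is bounded away from $0$ and $1$. Thus $L_g$ is infinite and $p^+$ is a positive $d$-explanation of it. The same argument for $(1-X,1-Y)$ shows that $p^-$ is a negative $d$-explanation. ■ Theorem 4.

**Corollary 4** *Let $d_1,d_2\in[0,1]$ with $d=\max(d_1,d_2)>0$, and let $a\in\mathbb N\cup\{*\}$. Then $\mathbf{Ap}^{d_1}\mathbf{ACp}^{d_2}\mathbf{TxtEx}^a$ has capacity $\gamma(d)$. If $d\ge1/2$, this capacity is $H(d/(1+d))$.*

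# 5 Conclusions

The benefit of partial explanations extends well beyond the thin classes used to establish it. For experiments with two outcomes, an explanation of density $d$ lets one machine identify classes carrying any rate below $H(d/2)$ bits per experiment, and no class of that rate or more. Teams, behavioral correctness and uniform density each relax this limit by an exactly determined amount.

Some questions remain open here. We have a closed form for $\gamma(d)$ only when $d\ge1/2$, and Proposition 3 shows that this form fails for small $d$. We have not decided whether the rate $\gamma(d)$ itself is attained. We have also not determined the capacity of the approximate criteria of [JS91], in which the final program may err on a set of positive density.

# References

[AS16] N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

[CKKS97] J. Case, S. Kaufmann, E. Kinber, and M. Kummer. Learning recursive functions from approximations. *Journal of Computer and System Sciences*, 55:183–196, 1997.

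[CS83] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[FFG+98] L. Fortnow, R. Freivalds, W. Gasarch, M. Kummer, S. Kurtz, C. Smith, and F. Stephan. On the relative sizes of learnable sets. *Theoretical Computer Science*, 197:139–156, 1998.

[GMSW18] N. Greenberg, J. Miller, A. Shen, and L. B. Westrick. Dimension 1 sequences are close to randoms. *Theoretical Computer Science*, 705:99–112, 2018. arXiv:1709.05266.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[Gur03] V. Guruswami. List decoding from erasures: bounds and code constructions. *IEEE Transactions on Information Theory*, 49:2826–2833, 2003.

[Har66] L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *Journal of Combinatorial Theory*, 1:385–393, 1966.

[JS91] S. Jain and A. Sharma. Learning in the presence of partial explanations. *Information and Computation*, 95:162–191, 1991.

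[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446, 1986.

[Mat95] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[McD89] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[Smi82] C. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.
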